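\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Ginibre diffusion from a normal matrix: four-dimensional electrostatics\\
and the growth of the mean Petermann factor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how the non-orthogonality of eigenvectors builds up when the entries of an $N\times N$ matrix perform independent complex Brownian motions of variance $\tau/N$. For every $N$ and every normal initial matrix we prove that the Petermann factor, averaged over the spectrum and the noise, never decreases in time and never exceeds the Ginibre value $(N+1)/2$. Both statements are strict unless the initial matrix is scalar. The proof joins the spectral variable and a complex regulator into a point of $\R^4$, where the initial eigenvalues act as Newtonian charges of random strength. The mean Petermann factor is the rescaled mean volume of a conductor, and the mean spectral density is the averaged projection of its surface charge. For normal initial matrices we also obtain a sharp local bound on the overlaps and a sharp Hoffman--Wielandt inequality in the mean. For an arbitrary initial matrix, at Frobenius distance $\delta$ from the normal ones, we bound the mean Petermann factor by a universal multiple of $N+\delta^2/\tau$ and show that both terms are needed.
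\end{abstract}

\maketitle

The left and right eigenvectors of a non-Hermitian matrix, normalized by $L_i^\dagger R_j=\delta_{ij}$, define the overlaps $O_{ii}=\|L_i\|^2\|R_i\|^2$. In the theory of open cavities $O_{ii}$ is the Petermann factor, which broadens a laser line \cite{PETERMANN}. In numerical analysis it is the squared condition number of the eigenvalue $\lambda_i$. It equals one for a normal matrix, whereas Chalker and Mehlig \cite{CM} found it to be of order $N$ in the complex Ginibre ensemble. For that ensemble its statistics are now known at finite $N$ \cite{WS,BD,FYOD}, and its mean over the whole spectrum is $(N+1)/2$.

Brownian motion of the matrix elements leads from the first situation to the second. Burda, Grela, Nowak, Tarnowski and Warcho\l{} \cite{BGNTW,BGNTW2} showed that this evolution is organized by a complex variable $w$, which replaces the usual regulator of the logarithmic potential. At large $N$ the overlaps are carried by a Burgers shock at $w=0$. The limiting spectral density is known rigorously \cite{BCC,ZHONG}, and exact integrals for the overlaps at finite $N$ were found by Grela and Warcho\l{} \cite{GW} and by Zhang \cite{ZHANG}. Less is known uniformly in the initial matrix $X_0$ and the time $\tau$. Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} proved, for open sets $B$ of area $|B|$, that
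\begin{equation}
\Big\langle\sum_{\lambda_i\in B}O_{ii}\Big\rangle\le \frac{N^2}{\pi\tau}\,|B| ;
\label{banks}
\end{equation}
see \cite{EJ} for non-Gaussian noise. On a disc large enough to hold the spectrum, this gives a bound of order $N(1+\|X_0\|^2/\tau)$ per eigenvalue. For normal $X_0$ one may instead use $N$ discs with radii of order $\sqrt\tau$, which gives a bound of order $N^2$.

In this letter we ask whether the mean Petermann factor can overshoot its Ginibre value on the way from a normal matrix. One might expect that it can, since overlaps diverge when eigenvalues coalesce, and the initial spectrum can be arranged so that many clusters meet at the same moment. We prove that it cannot, and that the growth is monotonic. The reason is an electrostatic problem in the four-dimensional space of the pair $(z,w)$, which to our knowledge has not been noticed. The same problem gives the spectral density and the mean displacement of the eigenvalues. We then extend the upper bound to all initial matrices, with a correction controlled by their distance to normality. Every theorem below holds at finite $N$.

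Our conventions are as follows. The matrix $X_0$ is deterministic, and the entries of $X_\tau-X_0$ are independent complex Brownian motions with mean square modulus $t\equiv\tau/N$. For $\tau>0$ the spectrum is almost surely simple, and we define
\begin{align}
O(z,\tau)&=\Big\langle\sum_i O_{ii}\,\delta^2(z-\lambda_i)\Big\rangle,\nonumber\\
K(\tau)&=\frac1N\Big\langle\sum_iO_{ii}\Big\rangle=\frac1N\int O(z,\tau)\,d^2z .
\end{align}
Throughout, $\xi_1,\dots,\xi_N$ are independent exponential variables of mean one, and brackets also denote the average over them. We write $x_+=\max(x,0)$, and $\|\cdot\|_F$ for the Frobenius norm.

The idea comes from the characteristics of \cite{BGNTW}. They are the lines $r=r_0-\tau v_0(r_0)$, where $r=|w|$. For a normal $X_0$ with eigenvalues $a_1,\dots,a_N$, the initial velocity is $v_0(r)=\frac rN\sum_i(|z-a_i|^2+r^2)^{-1}$. The characteristic starting at $(z,w)$ therefore falls into the shock before time $\tau$ precisely when this sum exceeds $N/\tau$. Because $w$ is complex, the sum is a function on $\R^4$, and in four dimensions the inverse square of the distance is the Newtonian potential. To make this picture exact at finite $N$, we give the charges random strengths:
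\begin{equation}
\Phi(z,w)=\sum_{i=1}^N\frac{\xi_i}{|z-a_i|^2+|w|^2},\quad
\Omega_\tau=\{\Phi>1/t\}.
\label{body}
\end{equation}
We shall show that for normal $X_0$ and every Borel set $B\subset\C$
\begin{equation}
\int_B O(z,\tau)\,d^2z=\frac{1}{\pi^2t^2}\av{\vol\big(\Omega_\tau\cap(B\times\C)\big)}.
\label{volume}
\end{equation}
Our main result follows from the geometry of $\Omega_\tau$.

\medskip\noindent
\textbf{Theorem 1.} \emph{Let $X_0$ be normal, and let its distinct eigenvalues have multiplicities $N_1,N_2,\dots$. If $X_0$ is scalar, then $K(\tau)=(N+1)/2$ for all $\tau>0$. Otherwise $K$ is strictly increasing on $(0,\infty)$, with limits}
\begin{equation}
K(0^+)=\sum_k\frac{N_k(N_k+1)}{2N},\qquad K(\infty)=\frac{N+1}{2}.
\label{limits}
\end{equation}

We begin with a formula valid for any $X_0$. Let $d_1,\dots,d_N$ be the squared singular values of $Y=z-X_0$, in any order, and put
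\begin{equation}
s(z)=\sup\Big\{u>0:\ \sum_i\frac{t\,\xi_i}{d_i+u}>1\Big\},
\label{sdef}
\end{equation}
with $\sup\emptyset=0$. We claim that
\begin{equation}
O(z,\tau)=\frac{\av{s(z)}}{\pi t^2}.
\label{exact}
\end{equation}
This identity serves us only as a tool. It comes from the partial Schur computation of \cite{FYOD,ZHANG}, followed by a change of variables.

Let $\psi$ be a unit right eigenvector of $X=X_\tau$ with eigenvalue $z$. Complete it to a unitary matrix $U=(\psi,U')$ and write
\begin{equation}
U^\dagger XU=\begin{pmatrix}z&b^\dagger\\0&X'\end{pmatrix},\qquad
W=\begin{pmatrix}b^\dagger\\X'-z\end{pmatrix}.
\end{equation}
Summed over the $N$ choices of the eigenvalue, the flat measure becomes $|\det(z-X')|^2d^2z\,db\,dX'd\psi$. Here $d\psi$ is the invariant measure on complex projective space, of total mass $\pi^{N-1}/(N-1)!$ (see Sec.~3 of \cite{ZHANG}). The overlap at $z$ equals $1+\|b^\dagger(z-X')^{-1}\|^2$, so its product with the Jacobian is $\det W^\dagger W$. The Gaussian weight factorizes over the columns of $U^\dagger XU$, whence
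\begin{equation}
O(z,\tau)=\int\frac{d\psi}{(\pi t)^N}\,e^{-\|Y\psi\|^2/t}\av{\det W^\dagger W}.
\label{schur}
\end{equation}
In this average $W$ is the $N\times(N-1)$ matrix $W_0=-U^\dagger YU'$ plus independent Gaussian entries of variance $t$.

Expand $\det W^\dagger W$ by the Cauchy--Binet formula, and expand each maximal minor in the noise. Different monomials in the noise are orthogonal. A minor of $W_0$ of size $N-1-k$ misses $k+1$ rows, so its squared modulus receives the weight $(k+1)\,k!\,t^k$. The sum of these squared moduli is the coefficient of $u^k$ in $\det(u+W_0^\dagger W_0)$. Thus
\begin{equation}
\av{\det W^\dagger W}=\int_0^\infty\frac{u\,du}{t^2}\,e^{-u/t}\det(u+W_0^\dagger W_0).
\end{equation}
Let $p_i=|\psi_i|^2$ in an eigenbasis of $Y^\dagger Y$. By Cramer's rule the last determinant is $J=\sum_ip_i\prod_{j\ne i}(u+d_j)$. The measure $d\psi$ projects to $\pi^{N-1}dp$, where $dp=dp_1\cdots dp_{N-1}$ on the simplex $\sum_ip_i=1$. Therefore
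\begin{equation}
O(z,\tau)=\frac1{\pi t^2}\int u\,e^{-\sum_ip_i(u+d_i)/t}\,\frac{J}{t^N}\,du\,dp .
\end{equation}
The substitution $\xi_i=p_i(u+d_i)/t$ has Jacobian $J/t^N$. It maps the interior of the integration domain bijectively onto the set of positive $\xi$ with $s(z)>0$, and there $u=s(z)$. This proves (\ref{exact}). For normal $X_0$ we may take $d_i=|z-a_i|^2$. The section of $\Omega_\tau$ above $z$ is then the disc $|w|^2<s(z)$, of area $\pi s(z)$, and (\ref{volume}) follows.

We turn to the geometry. Let $\Phi(x)=\sum_i m_i|x-x_i|^{-2}$ be the potential of finitely many charges $m_i>0$ in $\R^4$. Put $M=\sum_im_i$ and $V(h)=\vol\{\Phi>h\}$. We claim that \emph{$h^2V(h)$ is strictly decreasing unless all $x_i$ coincide, and that in every case}
\begin{equation}
h^2V(h)\le\frac{\pi^2}{2}M^2 .
\label{isocap}
\end{equation}
The bound (\ref{isocap}) alone is the classical isocapacitary inequality \cite{PS}. For the monotonicity we use the four-dimensional form of H\'elein's calibration for the isoperimetric problem \cite{HELEIN}. Other quantities that are monotone along equipotentials are studied in \cite{AM}.

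Since $\Phi$ is a nonconstant rational function, it has finitely many critical values and its level sets have zero volume. In particular $V$ is continuous. Fix a regular value $h>0$. The set $\Omega=\{\Phi>h\}$ is bounded and has a smooth boundary $\Sigma$, possibly disconnected, with outer normal $\nu$. The function $\min(\Phi,h)$ is continuous, harmonic off $\Sigma$, and vanishes at infinity. Since $-\Delta|x|^{-2}=4\pi^2\delta^4(x)$, it is the potential of the surface charge
\begin{equation}
q=\frac{|\nabla\Phi|}{4\pi^2},\qquad
\int_\Sigma\frac{q(y)\,dS_y}{|x-y|^2}=h\quad(x\in\Sigma).
\label{charge}
\end{equation}
In other words, $q$ is the equilibrium charge of the conductor $\Omega$ held at potential $h$. We estimate from both sides the integral
\begin{equation}
I=\int_\Sigma\int_\Sigma\frac{dS_x\,dS_y}{|x-y|^2}.
\end{equation}
Insert $2\le q(x)/q(y)+q(y)/q(x)$, and use (\ref{charge}) and the coarea formula. This gives
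\begin{equation}
I\le h\int_\Sigma\frac{dS}{q}=-4\pi^2hV'(h).
\label{upper}
\end{equation}
For the lower bound, fix $y\in\Sigma$ and let $\phi_y(x)=\nu_y\cdot(x-y)/|x-y|^2$. Differentiation in $x$ yields
\begin{equation}
|\nabla\phi_y|=\frac1{|x-y|^{2}},\qquad
\Delta\phi_y=\frac{4\,\nu_y\cdot(y-x)}{|x-y|^4}.
\end{equation}
Apply the divergence theorem to $\Omega$ with a ball of radius $\varepsilon$ around $y$ removed. The flux through the small sphere is at most $2\pi^2\varepsilon$, so in the limit
\begin{equation}
\int_\Sigma\frac{dS_x}{|x-y|^2}\ge\int_\Sigma\nu_x\cdot\nabla\phi_y\,dS_x=\int_\Omega\Delta\phi_y\,d^4x .
\label{calib}
\end{equation}
Now integrate over $y$. The order of integration may be changed because $|x-y|^{-3}$ is locally integrable in $\R^4$. By Gauss's law, $\int_\Sigma\nu_y\cdot(y-x)|y-x|^{-4}dS_y=2\pi^2$ for $x\in\Omega$. Hence $I\ge8\pi^2V(h)$. Together with (\ref{upper}), this says that $(h^2V)'\le0$.

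Suppose that the derivative vanishes at a regular value. Then (\ref{calib}) is an equality for some $y$, so $\nabla\phi_y$ is normal to $\Sigma\setminus\{y\}$. Removing a point does not disconnect a connected three-manifold. Each component of $\Sigma$ therefore lies in the closure of a level set of $\phi_y$, which is a sphere or a hyperplane through $y$. Being a compact hypersurface without boundary, the component is a whole sphere through $y$. Thus $\Sigma$ is a single sphere, say with center $x_0$. By the maximum principle $\Phi$ is a multiple of $|x-x_0|^{-2}$ outside it, and hence everywhere, since both functions are rational. All $x_i$ then equal $x_0$. In every other case the derivative is negative outside a finite set, and the continuous function $h^2V$ is strictly decreasing.

It remains to find its limits. If all $|x_i|\le\ell$, then $\Omega$ lies between the centered balls of radii $\sqrt{M/h}\pm\ell$. The unit ball has volume $\pi^2/2$, so $h^2V\to\pi^2M^2/2$ as $h\to0$, which gives (\ref{isocap}). Let $M_k$ be the total charges at the distinct points among the $x_i$. Near each such point $\Phi$ differs from the potential of $M_k$ by a bounded function, and away from these points it is bounded. Hence $h^2V\to\frac{\pi^2}2\sum_kM_k^2$ as $h\to\infty$.

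Theorem 1 now follows. Take $m_i=\xi_i$, $x_i=(a_i,0)$ and $h=1/t$. Equation (\ref{volume}) reads
\begin{equation}
K(\tau)=\frac{\av{h^2V(h)}}{\pi^2N}.
\end{equation}
For every realization of the charges, $h^2V(h)$ is constant if $X_0$ is scalar and strictly increasing in $\tau$ otherwise. By (\ref{isocap}) we may take the limits under the average. A sum of $n$ of the $\xi_i$ has second moment $n(n+1)$, and this gives (\ref{limits}).

The Ginibre ensemble is also extremal locally.

\medskip\noindent
\textbf{Theorem 2.} \emph{Let $X_0$ be normal, $\tau>0$, and let $B$ be a Borel set of area $\pi\ell^2$. Then}
\begin{equation}
\int_BO(z,\tau)\,d^2z\le\int_{|z|<\ell}O_G(z,\tau)\,d^2z,
\label{local}
\end{equation}
\emph{where $O_G$ is the correlator for $X_0=0$.}
\medskip

Put $\mu=t\sum_i\xi_i$. By (\ref{exact}), $\pi t^2O_G=\av{(\mu-|z|^2)_+}$, so $O_G\le N^2/(\pi\tau)$. For normal matrices, (\ref{local}) thus replaces the right side of (\ref{banks}) by the best possible function of the area.

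To prove it, let $\omega_i=t\xi_i/\mu$ and $0\le c<\mu$. If $s(z)>c$, the numbers $(d_i+s)^{-1}$ have mean $1/\mu$ with respect to the weights $\omega_i$. Jensen's inequality for the function $x/(1-cx)$, which is convex where $cx<1$, gives
\begin{equation}
\sum_i\frac{\omega_i}{|z-a_i|^2+s-c}\ge\frac1{\mu-c}.
\end{equation}
So on the set $|w|^2<s(z)-c$, the potential of the charges $\omega_i$ exceeds $1/(\mu-c)$. By (\ref{isocap}), $\int(s-c)_+d^2z\le\frac\pi2(\mu-c)^2$. We may assume $\ell>0$ and choose $c=(\mu-\ell^2)_+$. Then
\begin{align}
\int_Bs\,d^2z&\le\pi\ell^2c+\frac\pi2(\mu-c)^2\nonumber\\
&=\int_{|z|<\ell}(\mu-|z|^2)_+\,d^2z ,
\end{align}
and averaging gives (\ref{local}).

We now pass from the eigenvectors to the eigenvalues, which are described by the surface of the same conductor. We use the following known fact (Appendix A of \cite{BD}, and Eqs.~(1.13)--(1.14) of \cite{EKY}). If the diffusion starts from a simple spectrum, the eigenvalues almost surely never collide, and they are continuous local martingales with quadratic variations
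\begin{equation}
d[\lambda_i,\lambda_i]=0,\qquad d[\lambda_i,\bar\lambda_i]=O_{ii}\,d\tau/N .
\label{brackets}
\end{equation}
For any $X_0$ this applies from every time $\varepsilon>0$ on. By continuity of the spectrum the paths $\lambda_i(\tau)$ extend to $\tau=0$, where they list the eigenvalues of $X_0$.

\medskip\noindent
\textbf{Theorem 3.} \emph{Let $X_0$ be normal and $\tau>0$. For smooth, compactly supported $f$ on $\C$,}
\begin{equation}
\Big\langle\sum_if(\lambda_i(\tau))\Big\rangle=\Big\langle\int_{\partial\Omega_\tau}f(z)\,q\,dS\Big\rangle ,
\label{shadow}
\end{equation}
\emph{with $q$ as in (\ref{charge}). The mean square displacement of the eigenvalues is a convex function of $\tau$, and}
\begin{equation}
\Big\langle\sum_i|\lambda_i(\tau)-\lambda_i(0)|^2\Big\rangle\le\frac{N+1}{2N}\av{\|X_\tau-X_0\|_F^2},
\label{HW}
\end{equation}
\emph{with equality exactly for scalar $X_0$.}
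\medskip

Indeed, $K$ is bounded by Theorem 1, so the increments of the $\lambda_i$ after time $\varepsilon$ are square integrable martingales. Equation (\ref{brackets}) gives $\av{\sum_i|\lambda_i(\tau)-\lambda_i(\varepsilon)|^2}=\int_\varepsilon^\tau K\,d\tau'$. Since $|\lambda_i|\le\sup_{\tau'\le\tau}\|X_{\tau'}\|$, we may let $\varepsilon\to0$. Convexity and (\ref{HW}) follow from Theorem 1, because $\av{\|X_\tau-X_0\|_F^2}=N\tau$.

For (\ref{shadow}), regard $f$ as a function on $\R^4$ that does not depend on $w$, so that $\Delta f=4\partial_z\partial_{\bar z}f$. It\^o's formula, the same limit $\varepsilon\to0$, and (\ref{volume}) give
\begin{align}
\Big\langle\sum_i&f(\lambda_i(\tau))\Big\rangle-\sum_if(a_i)\nonumber\\
&=\int_0^t\frac{dt'}{4\pi^2t'^2}\Big\langle\int_{\Phi>1/t'}\Delta f\,d^4x\Big\rangle\nonumber\\
&=\frac1{4\pi^2}\Big\langle\int(\Phi-1/t)_+\,\Delta f\,d^4x\Big\rangle .
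\end{align}
Almost surely $1/t$ is a regular value of $\Phi$. To see this, fix the ratios of the $\xi_i$: the finitely many critical values are then proportional to $\sum_i\xi_i$, which has a density. The function $(\Phi-1/t)_+=\Phi-\min(\Phi,1/t)$ has compact support, and its Laplacian is $4\pi^2(q\,dS-\sum_i\xi_i\delta_{(a_i,0)})$. Integrating by parts and using $\av{\xi_i}=1$, we obtain (\ref{shadow}).

For $X_0=0$ the conductor is a ball of squared radius $\mu$, which tends to $\tau$ at large $N$. The circular law thus appears as the projection of the uniform charge on a three-sphere onto a plane. Inequality (\ref{HW}) should be compared with its deterministic counterparts for the best matching of two spectra. There the constant is $1$ if both matrices are normal \cite{HOFF}, but it is $N$ if only one of them is \cite{SUN}.

Finally, we remove the assumption of normality.

\medskip\noindent
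\textbf{Theorem 4.} \emph{Let $X_0$ be arbitrary, and let $\delta$ be its Frobenius distance to the set of normal matrices. For all $\tau>0$,}
\begin{equation}
K(\tau)^{1/4}\le\Big(\frac{N+1}2\Big)^{1/4}+\Big(\frac{12\,\delta^2}{\tau}\Big)^{1/4}.
\label{general}
\end{equation}
\emph{No constant smaller than $1$ can replace $12$ for all $N$.}
\medskip

Write $X_0=Z+E$ with $Z$ normal and $\|E\|_F=\delta$, and fix $0<\theta<1$. Let $\sigma_1\ge\dots\ge\sigma_N$ denote singular values. We first construct a measurable function $n=n(z)\in\{0,\dots,N\}$, defined off the spectrum of $Z$, such that
\begin{gather}
\sigma_k(z-X_0)\ge(1-\theta)\,\sigma_{k+n}(z-Z),\quad k\le N-n,\label{shift}\\
\mathcal N\equiv\int n(z)\,d^2z\le12\pi\delta^2/\theta^2 .\label{CLR}
\end{gather}
The second estimate is of Cwikel--Lieb--Rozenblum type. We prove it by the method of Rumin and Frank \cite{RUMIN}, with $z$ in the role of momentum.

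For a square matrix $A$, let $\hat A$ be the Hermitian matrix of twice the size with off-diagonal blocks $A$, $A^\dagger$ and zero diagonal blocks. Its eigenvalues are $\pm\sigma_k(A)$. Put $H=\widehat{z-Z}$ and $T=\theta|H|$. Since $Z$ is normal, $T$ is diagonal in an orthonormal basis that does not depend on $z$, with entries $\theta|z-a|$, where $a$ runs over the eigenvalues of $Z$. The positive part of $\hat E$ is $P=\sum_{k=1}^N\epsilon_k\chi_k\chi_k^\dagger$, with orthonormal $\chi_k$ and $\sum_k\epsilon_k^2=\delta^2$. Let $\Pi$ be the spectral projection of $C=T^{-1/2}PT^{-1/2}$ for the interval $(1,\infty)$, and let $n$ be its rank. From $C\le1+C\Pi$ we get $P\le T+P'$, where $P'\ge0$ has rank $n$. Hence
\begin{equation}
\widehat{z-X_0}=H-\hat E\ge H-\theta|H|-P' .
\end{equation}
The $N$ largest eigenvalues of $H-\theta|H|$ are $(1-\theta)\sigma_k(z-Z)$, so Weyl's inequalities give (\ref{shift}).

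Next let $\alpha_k^2=\int\|\Pi T^{-1/2}\chi_k\|^2d^2z$, with $\alpha_k\geq 0$. These numbers and $\mathcal N$ are finite, because $\Pi=0$ for large $|z|$ and $1/|z|$ is locally integrable. Since $n\le\Tr\,\Pi C$,
\begin{equation}
\mathcal N\le\sum_k\epsilon_k\alpha_k^2\le\delta\Big(\sum_k\alpha_k^4\Big)^{1/2}.
\label{r1}
\end{equation}
In the other direction, $\int_0^\infty T^{-1}\mathbf 1_{T>x}\,dx$ is the identity matrix. Therefore
\begin{align}
n&=\int_0^\infty\|\Pi T^{-1/2}\mathbf 1_{T>x}\|_F^2\,dx\nonumber\\
&\ge\sum_k\int_0^\infty\|\Pi T^{-1/2}\mathbf 1_{T>x}\chi_k\|^2dx .
\label{layer}
\end{align}
The diagonal form of $T$ gives
\begin{equation}
\int\|T^{-1/2}\mathbf 1_{T\le x}\chi_k\|^2d^2z=\int_{\theta|z|\le x}\frac{d^2z}{\theta|z|}=\frac{2\pi x}{\theta^2}.
\end{equation}
Integrate (\ref{layer}) over $z$ and use the triangle inequality in $L^2(\C;\C^{2N})$. We find
\begin{equation}
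\mathcal N\ge\sum_k\int_0^\infty\Big(\alpha_k-\frac{\sqrt{2\pi x}}\theta\Big)_+^2dx=\frac{\theta^2}{12\pi}\sum_k\alpha_k^4 .
\end{equation}
Combined with (\ref{r1}), this is (\ref{CLR}).

We now fix $z$ and take $d_k=\sigma_k(z-X_0)^2$ in (\ref{sdef}). By (\ref{shift}), the sum there is at most $\gamma/u+F(u)$, where $\gamma=t\sum_{k>N-n}\xi_k$ and
\begin{equation}
F(u)=\sum_{j=1}^N\frac{t\,\xi_{j-n}}{(1-\theta)^2\sigma_j(z-Z)^2+u},
\end{equation}
with the indices of $\xi$ read modulo $N$. Let $s_*=\sup\{u>0:F(u)>1-\theta\}$. If $s>\gamma/\theta$, then $1\le\gamma/s+F(s)$ forces $F(s)>1-\theta$, so $s<s_*$. As $uF(u)$ is increasing, we then have $s\le\gamma+sF(s)\le\gamma+(1-\theta)s_*$. In all cases, therefore,
\begin{equation}
s\le\gamma/\theta+(1-\theta)s_* .
\label{split}
\end{equation}
Here $\av\gamma=t\,n(z)$. Moreover, $s_*/(1-\theta)^2$ has the law of the variable (\ref{sdef}) for the normal matrix $Z$ at time $\tau/(1-\theta)^3$. Average (\ref{split}) and integrate over $z$. Using (\ref{exact}), (\ref{CLR}) and Theorem 1 for $Z$, we arrive at
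\begin{equation}
K(\tau)\le\frac{12\,\delta^2}{\theta^3\tau}+\frac{N+1}{2(1-\theta)^3}.
\end{equation}
The infimum over $\theta$ gives (\ref{general}).

For the last assertion of the theorem, let $X_0$ be the nilpotent Jordan block. It differs from a cyclic permutation matrix in one entry, so $\delta\le1$. The test vector $(1,z,\dots,z^{N-1})$ shows that $d_N\le|z|^{2N}$, and thus $s\ge(t\xi_N-|z|^{2N})_+$. Integrating, and using $\langle\xi_N^{1+1/N}\rangle\ge1$, we get
\begin{equation}
K(\tau)\ge\frac{N}{N+1}\,\frac{(\tau/N)^{1/N}}{\tau}.
\label{jordan}
\end{equation}
For $\tau=N^{-2}$ and $N\to\infty$ the right side is $(1-o(1))/\tau$, which is much larger than $N$. This rules out every constant below $1$ and completes the proof.

We close with some comments on the scope of these results. For fixed $N\ge2$, the bound (\ref{jordan}) diverges as $\tau\to0$, while (\ref{general}) stays bounded as $\tau\to\infty$. Both the monotonicity and the bound $(N+1)/2$ can therefore fail for non-normal initial matrices. The bound does survive to leading order whenever $\delta^2\ll N\tau$. This covers, for example, banded Toeplitz matrices with a fixed symbol at all times $\tau\gg1/N$, since they differ from circulants in a bounded number of entries. Also, $\delta^2\le N\|X_0\|^2$, so (\ref{general}) always recovers the order $N(1+\|X_0\|^2/\tau)$ suggested by (\ref{banks}).

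Theorem 1 may be averaged over a random normal $X_0$ that is independent of the noise. The mean Petermann factor is thus monotone, at every $N$, along the elliptic interpolation from the Gaussian unitary ensemble to the Ginibre ensemble. The same is true for a random diagonal matrix with Ginibre noise added, whatever the law of the diagonal.

Two questions remain open. We have proved monotonicity only for the mean, and we do not know whether, for normal $X_0$, the overlap of a uniformly chosen eigenvalue increases in distribution. We also do not know the best constant in (\ref{general}), beyond the fact that it lies between $1$ and $12$.

\end{document}
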